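\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{Ran}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Source conditions for total variation regularisation]{Source Conditions and Sharp Norm Rates for Total Variation Regularisation}
\author{Claude}
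\date{Autonomous unpublished manuscript}
\subjclass[2020]{47A52; 49Q20; 65J20}
\keywords{Linear inverse problems; total variation; convergence rates; source conditions; prescribed mean curvature}

\begin{abstract}
We study total variation regularisation for linear equations with an infinitely smoothing operator and a piecewise constant solution. Although the total variation is not strictly convex, we show that its Bregman distance, together with finitely many measurements, controls the squared error in the flat norm. This holds for every twice continuously differentiable subgradient, without any non-degeneracy assumption. As a consequence, a fractional source condition of order $\nu\le 1/2$ yields the classical H\"older exponent $2\nu/(2\nu+1)$ in the flat norm and half of it in $L^1$, with an arbitrarily small loss if $\nu<1/2$. We prove that no method can improve the flat norm exponent in this class of problems, that source conditions of order $\nu>1/2$ give no further gain, and that the halving of the exponent in $L^1$ does occur.
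\end{abstract}

\maketitle

\section{Introduction}

Total variation regularisation is the standard convex method for recovering a piecewise constant function from indirect measurements, but much less is known about its accuracy than about that of quadratic or sparse regularisation. Given a linear operator $F$ and data $v^\delta$ with $\norm{v^\delta-Fu^\dagger}\le\delta$, the method computes
\begin{equation}\label{eq:func}
u_\alpha^\delta=\argmin_u\Bigl(\frac12\norm{Fu-v^\delta}^2+\alpha\cR(u)\Bigr),
\qquad \cR(u)=|Du|(\Omega).
\end{equation}
The basic error estimate is due to Burger and Osher~\cite{BO}. If some subgradient $\xi^\dagger\in\partial\cR(u^\dagger)$ lies in $\range F^*$, then the Bregman distance
\[
\D_{\xi^\dagger}(u_\alpha^\delta,u^\dagger)
=\cR(u_\alpha^\delta)-\cR(u^\dagger)-\langle\xi^\dagger,u_\alpha^\delta-u^\dagger\rangle
\]
is of order $\delta$ for $\alpha\sim\delta$. Grasmair~\cite{Gra} extended this analysis, for general convex penalties, to the fractional source conditions
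\begin{equation}\label{eq:source}
\xi^\dagger=(F^*F)^\nu\omega^\dagger\in\partial\cR(u^\dagger).
\end{equation}
For $\nu\le1/2$ he obtains the Bregman rate $\delta^{2\nu}$. If the penalty is $2$-convex, that is, if its Bregman distance dominates the squared norm, he recovers the norm rate $\delta^{2\nu/(2\nu+1)}$ of the quadratic theory~\cite{EHN}. If its conjugate is $2$-convex, the Bregman rates continue to improve up to $\nu=1$.

The total variation has neither property. Its Bregman distance vanishes, for instance, at every increasing Lipschitz function of $u^\dagger$, and so~\cite{Gra} gives no norm estimate for~\eqref{eq:func}. That paper also raises the question of how sparsity affects the rates under~\eqref{eq:source}; for $\ell^1$-regularisation, sparsity makes the rate linear for every $\nu$ (see~\cite{FG}). Here we answer this question for the total variation, where sparsity means that $u^\dagger$ is piecewise constant.

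The known geometric results for~\eqref{eq:func} concern the case $\nu=1/2$. There, the level lines converge in the Hausdorff distance~\cite{CDPP,IMS}. De Castro, Duval and Petit~\cite{DDP} prove that the number of shapes is stable, provided that the source condition is \emph{non-degenerate}. This requires that the prescribed curvature problem of $\xi^\dagger$ has no minimisers with edges other than those of $u^\dagger$, and that these edges are strictly stable. Related hypotheses are used in~\cite{CIW} for the analysis of an algorithm. The closest quantitative result we know is that of Holler and Wirth~\cite{HW}. For the anisotropic total variation and axis-parallel edges, they obtain an $L^1$ rate which is $\delta^{1/2}$ in our notation, using dual fields whose modulus decreases quadratically away from the edges. Norm rates of a different origin are available for finitely smoothing operators, see for instance~\cite{dAM}, but these do not extend to severely ill-posed problems.

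\subsection{Summary of results}

We consider \emph{admissible} operators, which are infinitely smoothing and satisfy an injectivity condition (Definition~\ref{de:adm}). Gaussian blur and the heat semigroup are examples. The solution is a \emph{step function}, that is, it is piecewise constant with smooth closed edges $\Gamma$ (Definition~\ref{de:step}). The error is measured in $L^1$ and in the flat, or Kantorovich--Rubinstein, norm
\[
\norm{u}_\flat=\sup\bigl\{\langle g,u\rangle:\norm{g}_{C^1}\le1\bigr\}.
\]
The next statement collects Theorems~\ref{th:convex}, \ref{th:rates}, \ref{th:lower}, \ref{th:sat} and~\ref{th:quarter}.

\begin{theorem}
Let $F$ be admissible and let $u^\dagger$ be a step function satisfying~\eqref{eq:source} for some $\nu>0$. Let $0<\mu<\nu$ if $\nu<1/2$, and let $\mu=1/2$ otherwise.
\begin{itemize}
\item On sets of bounded total variation,
\[
\norm{u-u^\dagger}_\flat^2\lesssim\D_{\xi^\dagger}(u,u^\dagger)+\norm{F(u-u^\dagger)}^2.
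\]
\item For $\alpha\sim\delta^{\frac{2}{2\mu+1}}$, and also for the discrepancy principle,
\[
\D_{\xi^\dagger}(u_\alpha^\delta,u^\dagger)\lesssim\delta^{\frac{4\mu}{2\mu+1}},\quad
\norm{u_\alpha^\delta-u^\dagger}_\flat\lesssim\delta^{\frac{2\mu}{2\mu+1}},\quad
\norm{u_\alpha^\delta-u^\dagger}_{L^1}\lesssim\delta^{\frac{\mu}{2\mu+1}}.
\]
\item Under these assumptions, no reconstruction method can guarantee a flat norm exponent larger than $\min\{\frac{2\nu}{2\nu+1},\frac12\}$, even with constants depending on $u^\dagger$.
\item For $\nu\ge1/2$ and $\alpha\sim\delta$, the $L^1$ exponent $1/4$ cannot be increased in general.
\end{itemize}
\end{theorem}

Nothing is assumed about $\xi^\dagger$ beyond~\eqref{eq:source}. Its prescribed curvature problem may have a continuum of minimisers, and they may accumulate at $\Gamma$. In such degenerate situations the perimeter alone has no quadratic growth, compare~\cite{CES}. The point of our argument is that each connected edge has at most one degenerate direction. The first and the second moment of the displacement in this direction can both be estimated from the data, and the second moment admits no cancellation between different level sets.

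Two ingredients are borrowed. The reduction to small normal graphs by penalisation and regularity theory is the selection principle of~\cite{Whi,CL,AFM}. The use of a test function with double zeros on the support is familiar from the recovery of positive measures~\cite{dCG}. A similar halving of exponents is known for overfitted mixture models~\cite{Chen}.

\section{Mathematical preliminaries}

Let $d\ge2$, and let $\Omega$ be either a bounded connected Lipschitz domain in $\R^d$ or the torus $\T^d=(\R/2\pi\mathbb Z)^d$. We write $\langle g,u\rangle=\int_\Omega gu$ and $P(E)=\cR(\chi_E)$. Sets are identified up to null sets and converge in the $L^1$ sense, and their boundaries are taken relative to $\Omega$. The space $C^k(\bar\Omega)$ consists of restrictions of globally defined $C^k$ functions, and $\norm{g}_{C^1}=\norm{g}_{L^\infty(\Omega)}+\norm{\nabla g}_{L^\infty(\Omega)}$. Standard facts about $BV$ can be found in~\cite{AFP}.

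\begin{definition}\label{de:adm}
A bounded linear operator $F$ from $L^2(\Omega)$ to a Hilbert space $V$ is admissible, if $\range F^*\subset C^\infty(\bar\Omega)$ and the closure of $\range F^*$ in $C^1(\bar\Omega)$ contains $C_c^\infty(\Omega)$.
\end{definition}

By the closed graph theorem, $F^*$ is then bounded into every Sobolev space $H^m(\Omega)$. Hence $F$ extends to a bounded operator on $L^1(\Omega)$, which is injective by the second condition. The direct method shows that~\eqref{eq:func} has a unique minimiser in $BV(\Omega)$.

\begin{definition}\label{de:step}
We call $u^\dagger$ a step function, if there is a compact, smooth, embedded hypersurface $\Gamma\subset\Omega$ without boundary such that $u^\dagger$ is constant on each component of $\Omega\setminus\Gamma$.
\end{definition}

We denote the components of $\Omega\setminus\Gamma$ by $\Omega_1,\dots,\Omega_M$ and those of $\Gamma$ by $\Gamma_1,\dots,\Gamma_N$. We may assume that $u^\dagger$ jumps across each $\Gamma_i$, and we let $n$ be the unit normal pointing towards the smaller value. Near $\Gamma$ we use the coordinates $x=y+rn(y)$ with $y\in\Gamma$ and $|r|\le r_0$. Their Jacobian is $m(y,r)=\det(I+r\nabla n(y))$.

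\subsection{Subgradients and level sets}

For a bounded function $\xi$, the relation $\xi\in\partial\cR(u^\dagger)$ means that $\langle\xi,u\rangle\le\cR(u)$ for all $u\in BV(\Omega)$, with equality at $u^\dagger$. In particular, $\xi$ has mean zero and
\begin{equation}\label{eq:D2R}
0\le\D_\xi(u,u^\dagger)=\cR(u)-\langle\xi,u\rangle\le2\cR(u).
\end{equation}
By the coarea and layer cake formulas,
\begin{equation}\label{eq:coarea}
\D_\xi(u,u^\dagger)=\int_\R\cJ(\{u>t\})\,dt,
\qquad\text{where}\qquad
\cJ(E)=P(E)-\int_E\xi\ge0.
\end{equation}
The family $\cM=\{E:\cJ(E)=0\}$ of minimisers of $\cJ$ is compact.

Let $u^\dagger$ be a step function, and let $\cM_0$ be the finite family of those $E\in\cM$ that are unions of sets $\Omega_j$. It contains $\emptyset$, $\Omega$, and the upper level sets of $u^\dagger$. The boundary of $E\in\cM_0$ is a union of components $\Gamma_i$, and its outer normal is $n$. Indeed, each $\Gamma_i$ is part of the boundary of an upper level set $E'$ of $u^\dagger$. If $E$ had the outer normal $-n$ on $\Gamma_i$, we would obtain the contradiction
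\[
\cR(\chi_E+\chi_{E'})<P(E)+P(E')=\langle\xi,\chi_E+\chi_{E'}\rangle.
\]

For $E\in\cM_0$ and small $\varphi\in C^1(\partial E)$, let $E_\varphi$ be the set obtained by moving each $y\in\partial E$ to $y+\varphi(y)n(y)$. We put
\[
\cN_\eps=\bigl\{E_\varphi:E\in\cM_0,\ \norm{\varphi}_{C^1}<\eps\bigr\}.
\]
If $\partial E$ is empty, then $E_\varphi=E$ and all norms of $\varphi$ are zero.

\begin{lemma}\label{le:graph}
Let $E_k$ minimise $P(\cdot)-\int_{(\cdot)}b_k$, where $(b_k)$ is bounded in $L^\infty$, and assume that $E_k\to E\in\cM_0$. Then $E_k=E_{\varphi_k}$ for large $k$, with $\varphi_k\to0$ in $C^1$.
\end{lemma}

\begin{proof}
The sets $E_k$ are almost minimisers of the perimeter with uniform constants. For such a sequence the following is known~\cite[Thms.~21.14, 26.5, 26.6]{Mag}. If $x_k\in\partial E_k$ and $x_k\to x\in\Omega$, then $x\in\partial E$. If moreover $x$ is a regular point of $\partial E$, then $\partial E_k$ is a $C^1$ hypersurface near $x_k$ for large $k$, and its outer normal at $x_k$ converges to that of $E$ at $x$.

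Since $\partial E$ is smooth, it follows for large $k$ that each normal segment $|r|\le r_0$ through $\partial E$ starts inside $E_k$, ends outside, and crosses $\partial E_k$ only transversally and outwards. It therefore crosses exactly once. Thus $E_k$ agrees in the tube $\{|r|<r_0\}$ around $\Gamma$ with a set $E_{\varphi_k}$, where $\varphi_k\to0$ in $C^1$.

The set $B_k=E_k\triangle E_{\varphi_k}$ satisfies $|B_k|\to0$ and $P(E_k)=P(E_{\varphi_k})+P(B_k)$. Minimality gives $P(B_k)\le\norm{b_k}_\infty|B_k|$. By the relative isoperimetric inequality in $\Omega$, the set $B_k$ is null for large $k$.
\end{proof}

Taking $b_k=\xi$, we see that for every small $\eps>0$
\begin{equation}\label{eq:away}
\text{the closure of $\cM\setminus\cN_\eps$ is a compact subset of $\cM\setminus\cM_0$.}
\end{equation}

\subsection{An interpolation inequality}

The following lemma moves the interpolation argument of~\cite{Gra} from $L^2$ to the flat norm.

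\begin{lemma}\label{le:interpol}
Let $F$ be admissible and $\xi\in\range(F^*F)^\nu$. Let $0<\mu<\nu<1/2$, or $\mu=1/2\le\nu$. Then $\xi\in C^\infty(\bar\Omega)$ and
\[
|\langle\xi,h\rangle|\le C\norm{Fh}^{2\mu}\norm{h}_\flat^{1-2\mu}
\qquad\text{for all } h\in L^1(\Omega).
\]
\end{lemma}

\begin{proof}
If $\nu\ge1/2$, then $\xi\in\range F^*$ and the claim is clear. Otherwise let $A=(F^*F)^{1/2}$. It has the same range as $F^*$ and is thus bounded from $L^2$ to every $H^m$. Let $P_j$ be its spectral projection for $(2^{-j-1}\norm A,2^{-j}\norm A]$. For $0<\theta\le1$,
\[
\norm{P_jA^\theta\omega}_{L^2}\lesssim2^{-\theta j}\norm\omega_{L^2}
\qquad\text{and}\qquad
\norm{P_jA^\theta\omega}_{H^m}\lesssim2^j\norm\omega_{L^2}.
\]
Interpolating with $m$ much larger than $k$ and summing over $j$, we find that $A^\theta$ is bounded from $L^2$ to every $H^k$. Hence $\xi$ is smooth, and by duality $\norm{A^\theta h}_{L^2}\le C\norm h_\flat$.

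Now choose $\theta$ with $2\nu=2\mu+(1-2\mu)\theta$. H\"older's inequality for the spectral measure gives
\[
\norm{A^{2\nu}h}_{L^2}\le\norm{Fh}^{2\mu}\norm{A^\theta h}_{L^2}^{1-2\mu}.
\]
This proves the estimate for $h\in L^2$, and by density for $h\in L^1$.
\end{proof}

\section{Quadratic growth of the Bregman distance}

The next theorem takes the place of $2$-convexity. It does not use a source condition.

\begin{theorem}\label{th:convex}
Let $F$ be admissible, let $u^\dagger$ be a step function, and let $\xi\in\partial\cR(u^\dagger)\cap C^2(\bar\Omega)$. Then there exist $C>0$ and an orthogonal projection $\Pi$ of finite rank on $V$ such that
\begin{equation}\label{eq:main}
\norm{u-u^\dagger}_\flat\le C\Bigl(\sqrt{\cR(u)\D_\xi(u,u^\dagger)}+\norm{\Pi F(u-u^\dagger)}\Bigr)
\end{equation}
for all $u\in BV(\Omega)$.
\end{theorem}

We first study sets close to $\cM_0$, then construct a test function in $\range F^*$, and finally pass to arbitrary sets.

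\subsection{Small deformations of the edges}

Take an upper level set of $u^\dagger$ whose boundary contains $\Gamma_i$, and deform only this component by $\varphi\in C^1(\Gamma_i)$. The value of $\cJ$ on the deformed set is
\begin{gather*}
j_i(\varphi)=\int_{\Gamma_i}a(y,\varphi,\nabla\varphi)\,dy,\\
a(y,r,p)=m(y,r)\sqrt{1+|(I+r\nabla n)^{-1}p|^2}-1-\int_0^r\xi(y+tn)m(y,t)\,dt.
\end{gather*}
Thus $j_i\ge0=j_i(0)$ near zero. The first variation vanishes, and the second variation
\[
Q_i(\varphi)=\int_{\Gamma_i}|\nabla\varphi|^2-\bigl(|\nabla n|^2+\partial_n\xi\bigr)\varphi^2\,dy
\]
is non-negative. Since $\Gamma_i$ is connected, the lowest eigenvalue of $Q_i$ is simple, and so the second one is strictly positive. Let $\psi_i\in C^2(\Gamma_i)$ be the positive first eigenfunction with $\norm{\psi_i}_{L^2}=1$. Then there is $c>0$ with
\begin{equation}\label{eq:gap}
Q_i(\phi)\ge c\norm\phi_{H^1}^2\qquad\text{whenever}\qquad\int_{\Gamma_i}\phi\psi_i=0.
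\end{equation}
We define $\Lambda\colon C^1(\bar\Omega)\to\R^{M+N}$ and its kernel $X$ by
\[
\Lambda g=\Bigl(\Bigl(\int_{\Omega_j}g\Bigr)_{j},\Bigl(\int_{\Gamma_i}g\psi_i\Bigr)_{i}\Bigr),
\qquad X=\ker\Lambda.
\]
Every $g\in X$ has mean zero and satisfies $\langle g,u^\dagger\rangle=0$.

\begin{lemma}\label{le:local}
There exist $\eps_0$, $C_0>0$ such that, for all $g\in X$ and $E_\varphi\in\cN_{\eps_0}$,
\[
\Bigl|\int_{E_\varphi}g\Bigr|\le C_0\norm g_{C^1}\Bigl(\sqrt{\cJ(E_\varphi)}+\norm\varphi_{L^2}^2\Bigr).
\]
\end{lemma}

\begin{proof}
On a component $\Gamma_i$ of $\partial E$ write $\varphi=s\psi_i+\phi$ with $\phi\perp\psi_i$ in $L^2$. Then $|s|\le\norm\varphi_{L^2}$ and $\norm\phi_{C^1}\le C\eps_0$. Let $\tilde a$ be the remainder of $a$ after its second order Taylor polynomial in $(r,p)$ at zero. Because $\xi\in C^2$, we have $|\nabla_{r,p}\tilde a|\le C(r^2+|p|^2)$. Moreover, $Q_i(\varphi)=Q_i(s\psi_i)+Q_i(\phi)$. Therefore
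\begin{align*}
j_i(\varphi)-j_i(s\psi_i)
&\ge\frac12Q_i(\phi)-C\int_{\Gamma_i}\bigl(s^2+\phi^2+|\nabla\phi|^2\bigr)\bigl(|\phi|+|\nabla\phi|\bigr)\\
&\ge\Bigl(\frac c2-C\eps_0\Bigr)\norm\phi_{H^1}^2-Cs^2\norm\phi_{H^1}
\end{align*}
by~\eqref{eq:gap}. Since $j_i(s\psi_i)\ge0$, we obtain for small $\eps_0$ that
\begin{equation}\label{eq:phi}
\norm\phi_{H^1}\le C\bigl(\sqrt{j_i(\varphi)}+s^2\bigr).
\end{equation}

Next, $\int_Eg=0$, and thus $\int_{E_\varphi}g$ is the sum over the components of $\partial E$ of
\[
\int_{\Gamma_i}\int_0^{\varphi(y)}g(y+rn)m(y,r)\,dr\,dy
=\int_{\Gamma_i}g\varphi+O\bigl(\norm g_{C^1}\norm\varphi_{L^2}^2\bigr).
\]
Here $\int_{\Gamma_i}g\varphi=\int_{\Gamma_i}g\phi$, as $g\in X$. The assertion follows from~\eqref{eq:phi} and the identity $\cJ(E_\varphi)=\sum_{\Gamma_i\subset\partial E}j_i(\varphi)$.
\end{proof}

\subsection{A test function for the second moment}

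The map $\Lambda$ is surjective already on $C_c^\infty(\Omega)$: one first prescribes the integrals over the $\Gamma_i$ and then adds functions supported in the $\Omega_j$. By admissibility, $\Lambda F^*$ has dense range and hence is surjective. We fix a linear right inverse $G\colon\R^{M+N}\to V$. Then
\begin{equation}\label{eq:proj}
g\mapsto g-F^*G\Lambda g
\end{equation}
is a bounded projection of $C^1(\bar\Omega)$ onto $X$ that maps $\range F^*$ into itself. Consequently, every element of $X\cap C_c^\infty(\Omega)$ is a $C^1$ limit of elements of $X\cap\range F^*$.

\begin{lemma}\label{le:test}
There exist $0<\eps\le\eps_0$, $c_*>0$, and $g_*=F^*\omega_*\in X$ such that
\begin{align}
\int_{E_\varphi}g_*&\ge\frac14\norm\varphi_{L^2}^2-\sqrt{\cJ(E_\varphi)}&&\text{for } E_\varphi\in\cN_\eps,\label{eq:near}\\
\int_Eg_*&\ge c_*&&\text{for } E\in\cM\setminus\cN_\eps.\label{eq:far}
\end{align}
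\end{lemma}

\begin{proof}
Let $g_0=\dive(\vartheta(r)r^2\nabla r)$, where $\vartheta\in C_c^\infty(-r_0,r_0)$ equals one near zero. Both $g_0$ and the vector field vanish on $\Gamma$, so $g_0\in X\cap C_c^\infty(\Omega)$. For some $\eps_1\le\eps_0$, the divergence theorem gives
\begin{equation}\label{eq:g0}
\int_{E_\varphi}g_0=\int_{\partial E}\varphi^2m(y,\varphi)\,dy\ge\frac12\norm\varphi_{L^2}^2
\qquad\text{for } E_\varphi\in\cN_{\eps_1}.
\end{equation}

Every $E\in\cM\setminus\cM_0$ has positive perimeter in $\Omega\setminus\Gamma$. By~\eqref{eq:away}, lower semi-continuity, and a finite covering, there are $w\in C_c^\infty(\Omega\setminus\Gamma)$ with $0\le w\le1$ and $c>0$ such that
\begin{equation}\label{eq:w}
\int w\,d|D\chi_E|\ge c\qquad\text{for } E\in\cM\setminus\cN_{\eps_1}.
\end{equation}
We show that this weighted perimeter is linear on $\cM$. By the Hahn--Banach theorem there is a vector field $z$ with $|z|\le1$ and $\langle\xi,\phi\rangle=-\int z\cdot\nabla\phi$ for all $\phi\in W^{1,1}(\Omega)$. The bounded function $g_w=w\xi+z\cdot\nabla w=\dive(wz)$ satisfies
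\[
\langle g_w,\phi\rangle=-\int wz\cdot\nabla\phi,
\qquad
\langle\xi-g_w,\phi\rangle=-\int(1-w)z\cdot\nabla\phi.
\]
Strict approximation of $\chi_E$ yields
\[
\int_Eg_w\le\int w\,d|D\chi_E|,
\qquad
\int_E(\xi-g_w)\le\int(1-w)\,d|D\chi_E|.
\]
For $E\in\cM$ the sum of these inequalities is an equality, and hence so is each of them.

By~\eqref{eq:g0} and~\eqref{eq:w}, we can now fix $A>0$ so large that $\int_E(g_0+Ag_w)>0$ for all $E\in\cM\setminus\cM_0$. Choose $\eps\le\eps_1$ with $2\eps<\dist(\Gamma,\operatorname{supp}w)$. By~\eqref{eq:away}, these integrals have a lower bound $3c_*>0$ on $\cM\setminus\cN_\eps$.

Let $\tilde g_w$ be the divergence of a mollification of $wz$. If the mollification is fine enough, then $A\norm{\tilde g_w-g_w}_{L^1}\le c_*$, and the mollified field is compactly supported in $\Omega$ and vanishes within distance $\eps$ of $\Gamma$. Then $\tilde g_w\in X\cap C_c^\infty(\Omega)$, and its integral over every set in $\cN_\eps$ is zero.

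Finally, choose $g_*\in X\cap\range F^*$ such that $g'=g_*-g_0-A\tilde g_w$ satisfies $\norm{g'}_{L^1}\le c_*$ and $C_0\norm{g'}_{C^1}\le1/4$. Then~\eqref{eq:far} holds, and~\eqref{eq:near} follows from~\eqref{eq:g0} and Lemma~\ref{le:local} applied to $g'$.
\end{proof}

\subsection{Passage to arbitrary functions}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Fix $K$ with $K/4\ge C_0+1$ and $Kc_*\ge|\Omega|+1$. Put $C_1=C_0+K$ and
\[
\mathcal B=\{g-Kg_*:g\in X,\ \norm g_{C^1}\le1\}.
\]
By Lemmas~\ref{le:local} and~\ref{le:test}, every $b\in\mathcal B$ satisfies
\begin{equation}\label{eq:b}
\int_{E_\varphi}b\le C_1\sqrt{\cJ(E_\varphi)}-\norm\varphi_{L^2}^2\ \text{ on }\cN_\eps,
\qquad
\int_Eb\le-1\ \text{ on }\cM\setminus\cN_\eps.
\end{equation}
In particular,
\begin{equation}\label{eq:strict}
\sup_{b\in\mathcal B}\int_Eb<0\qquad\text{for every } E\in\cM\setminus\cM_0.
\end{equation}
Choose $L>0$ with $L\,\mathcal H^{d-1}(\Gamma_i)\ge C_1^2$ for all $i$. We claim that there is $t_0>0$ such that
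\begin{equation}\label{eq:claim}
\cJ(E)+Lt^2P(E)-t\int_Eb\ge0
\end{equation}
for all $0<t\le t_0$, all $b\in\mathcal B$, and all sets $E$ of finite perimeter.

If not, there are $t_k\to0$ and $b_k\in\mathcal B$ for which the left hand side has a negative minimum. Let $E_k$ be a minimiser. The perimeters $P(E_k)$ are bounded, so a subsequence converges to some set $E$. From
\[
0\le\cJ(E_k)<t_k\int_{E_k}b_k
\]
and the uniform boundedness of the $b_k$, we get $E\in\cM$ and $\liminf_k\int_Eb_k\ge0$. Hence $E\in\cM_0$ by~\eqref{eq:strict}.

Lemma~\ref{le:graph}, applied with the curvatures $(\xi+t_kb_k)/(1+Lt_k^2)$, now shows that $E_k=E_{\varphi_k}\in\cN_\eps$ for large $k$. If $\partial E$ is empty, then $E_k$ is $\emptyset$ or $\Omega$ and the minimum is zero, a contradiction. Otherwise $LP(E_k)\ge C_1^2/4$ for large $k$, and~\eqref{eq:b} gives
\[
t_k\int_{E_k}b_k\le C_1t_k\sqrt{\cJ(E_k)}\le\cJ(E_k)+Lt_k^2P(E_k),
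\]
which is again a contradiction. This proves~\eqref{eq:claim}.

Write $\D=\D_\xi(u,u^\dagger)$. Integrating~\eqref{eq:claim} over the upper level sets of $u$, we obtain
\[
t\langle b,u\rangle\le\D+Lt^2\cR(u)\qquad\text{for } 0<t\le t_0.
\]
If $\D>0$, we take $t=t_0\sqrt{\D/(2\cR(u))}$, which is allowed by~\eqref{eq:D2R}. If $\D=0$, we let $t\to0$. In both cases $\langle b,u\rangle\le C\sqrt{\cR(u)\D}$. As $\langle b,u^\dagger\rangle=0$, it follows for all $g\in X$ that
\[
\langle g,u-u^\dagger\rangle\le\norm g_{C^1}\Bigl(C\sqrt{\cR(u)\D}+K|\langle\omega_*,F(u-u^\dagger)\rangle|\Bigr).
\]
For general $g\in C^1(\bar\Omega)$ we apply this to the projection~\eqref{eq:proj}. The remaining term is $\langle G\Lambda g,F(u-u^\dagger)\rangle$. Thus~\eqref{eq:main} holds with $\Pi$ the projection onto the span of $\omega_*$ and $\range G$.
\end{proof}

\begin{remark}
The estimate~\eqref{eq:main} forces $u^\dagger$ to take only finitely many values, even if $\Pi$ is replaced by the identity. Indeed, by~\eqref{eq:coarea} the Bregman distance vanishes at $u^\dagger+\phi(u^\dagger)$ whenever $\phi$ has Lipschitz constant less than one. So~\eqref{eq:main} implies $\norm h_\flat\le C\norm{Fh}$ on the space of all Lipschitz functions $h$ of $u^\dagger$. Since $F^*\colon V\to C^1(\bar\Omega)$ is compact, this space is finite dimensional.

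Conversely, on $\T^d$ with $d\le7$, a function with finitely many values and a smooth subgradient is a step function. Its level sets minimise $\cJ$, so their boundaries are smooth by~\cite[Thm.~28.1]{Mag} and elliptic regularity. As these sets are nested, the strong maximum principle shows that their boundary components are disjoint or equal. In this setting, \eqref{eq:main} therefore characterises the functions with finitely many values.
\end{remark}

\section{Convergence rates}

We now combine Theorem~\ref{th:convex} with the source condition. Besides the norm estimates, we obtain a bound on the variation of $u_\alpha^\delta$ away from the true edges.

\begin{theorem}\label{th:rates}
Let $F$ be admissible and let $u^\dagger$ be a step function satisfying~\eqref{eq:source}. Let $0<\mu<\nu<1/2$, or $\mu=1/2\le\nu$. Then
\begin{equation}\label{eq:split}
\sqrt{\D_{\xi^\dagger}(u_\alpha^\delta,u^\dagger)}+\norm{u_\alpha^\delta-u^\dagger}_\flat\lesssim\frac{\delta}{\sqrt\alpha}+\alpha^\mu
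\end{equation}
as long as $\alpha\le1$ and $\delta^2/\alpha$ remains bounded. Assume that either $\alpha\sim\delta^{2/(2\mu+1)}$, or $\delta\le\norm{Fu_\alpha^\delta-v^\delta}\le\tau\delta$ for a fixed $\tau\ge1$. Then each of the quantities
\[
\sqrt{\D_{\xi^\dagger}(u_\alpha^\delta,u^\dagger)},\qquad
\norm{u_\alpha^\delta-u^\dagger}_\flat,\qquad
\norm{u_\alpha^\delta-u^\dagger}_{L^1}^2
\]
is $O(\delta^{2\mu/(2\mu+1)})$ as $\delta\to0$. If $\Gamma\ne\emptyset$, so is $\int_\Omega\dist(x,\Gamma)^2\,d|Du_\alpha^\delta|$.
\end{theorem}

\begin{proof}
Write $u=u_\alpha^\delta$, $h=u-u^\dagger$, and $\D=\D_{\xi^\dagger}(u,u^\dagger)$. We compare the values of the Tikhonov functional at $u$ and $u^\dagger$, and use $\norm{Fh}^2\le2\norm{Fu-v^\delta}^2+2\delta^2$. This gives
\[
\cR(u)\le\cR(u^\dagger)+\frac{\delta^2}{2\alpha}
\qquad\text{and}\qquad
\D+\frac{\norm{Fh}^2}{4\alpha}\le\frac{\delta^2}{\alpha}+|\langle\xi^\dagger,h\rangle|.
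\]
By Lemma~\ref{le:interpol} the subgradient $\xi^\dagger$ is smooth, so Theorem~\ref{th:convex} applies. With $Y^2=\D+\norm{Fh}^2/\alpha$ we thus have $\norm h_\flat\le CY$ and $\norm{Fh}\le\sqrt\alpha\,Y$. Lemma~\ref{le:interpol} then yields $Y^2/4\le\delta^2/\alpha+C\alpha^\mu Y$. This proves~\eqref{eq:split}, and with it the first two rates for the a priori choice.

For the discrepancy principle, the same comparison gives $\cR(u)\le\cR(u^\dagger)$, and hence $\D\le|\langle\xi^\dagger,h\rangle|$. Also $\norm{Fh}\le(\tau+1)\delta$. With $Y=\sqrt\D+\delta$ and $\delta\le1$, we obtain $\norm h_\flat\le CY$ and
\[
Y^2\le2\D+2\delta^2\le C\delta^{2\mu}Y^{1-2\mu}.
\]
This gives the same two rates.

For the $L^1$ estimate, note that $\norm h_{BV}$ is bounded by Poincar\'e's inequality. Extend $h$ by zero if $\Omega$ is a domain, and let $\varrho_t$ be a mollifier of width $t\le1$. Then
\[
\norm h_{L^1}\le\norm{h-h*\varrho_t}_{L^1}+\norm{h*\varrho_t}_{L^1}
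\le C\bigl(t\norm h_{BV}+t^{-1}\norm h_\flat\bigr),
\]
and we take $t=\norm h_\flat^{1/2}$.

Finally, let $z=\vartheta(r)\nabla r$, where $\vartheta\in C_c^\infty(-r_0,r_0)$ satisfies $\vartheta(0)=1$ and $0\le\vartheta(r)\le1-r^2/r_0^2$. Then $\langle\dive z,u^\dagger\rangle=\cR(u^\dagger)$ and $1-|z|\ge c\dist(\cdot,\Gamma)^2$ on $\Omega$. Hence
\[
c\int\dist(x,\Gamma)^2\,d|Du|\le\cR(u)-\langle\dive z,u\rangle
=\D+\langle\xi^\dagger-\dive z,h\rangle\le\D+C\norm h_\flat.\qedhere
\]
\end{proof}

\begin{remark}
For $\nu<1/2$ and $\mu$ close to $\nu$, the Bregman exponent $4\mu/(2\mu+1)$ is larger than the exponent $2\nu$ obtained in~\cite{Gra} for the total variation. Up to the arbitrarily small loss, both the rate and the parameter choice are those of a $2$-convex penalty. The discrepancy principle attains the rate without knowledge of $\nu$.
\end{remark}

\section{Optimality and higher order rates}

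In this section $\Omega=\T^2$ and $V=L^2(\T^2)$. A reconstruction method is any family of maps $\mathcal A_\delta\colon V\to L^1$, which may depend on $F$ and $\nu$. Its error is
\[
\err(\delta,u^\dagger)=\sup\bigl\{\norm{\mathcal A_\delta(v)-u^\dagger}_\flat:\norm{v-Fu^\dagger}\le\delta\bigr\}.
\]
Since the constants in Theorem~\ref{th:rates} depend on $u^\dagger$, we need lower bounds at one fixed solution. They come from repeating the usual two point argument along a tree.

\begin{lemma}\label{le:tree}
Attach a function to each branch of the infinite binary tree, and numbers $\delta_j$, $\gamma_j>0$ to each node $j$. Assume that the functions $u$, $u'$ of any two branches through $j$ satisfy $\norm{F(u-u')}\le\delta_j$, and that $\norm{u-u'}_\flat\ge2\gamma_j$ if the branches separate at $j$. Then for every method there is a branch whose function $u^\dagger$ satisfies $\err(\delta_j,u^\dagger)\ge\gamma_j$ at all its nodes.
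\end{lemma}

\begin{proof}
Start at the root. At the node $j$, let $v$ be the exact data of some branch through $j$. For at least one child of $j$, the element $\mathcal A_{\delta_j}(v)$ has distance at least $\gamma_j$ from the functions of all branches through that child. Continue with this child.
\end{proof}

All our examples are stripes. For a smooth $2\pi$-periodic function $f$, let $u_f$ be the indicator function of $\{f(x_2)<x_1<f(x_2)+\pi\}$. Given a smooth periodic profile $Z$ with $|Z|\le1$, $Z(0)=1$ and $Z(\pi)=-1$, put
\[
z_f=-Z\bigl(x_1-f(x_2)\bigr)\frac{(1,-f'(x_2))}{\sqrt{1+f'(x_2)^2}},
\qquad\xi_f=\dive z_f.
\]
The field $z_f$ is bounded by one and equals the outer normal on the edges of the stripe. Therefore $\xi_f\in\partial\cR(u_f)$. We also have $\norm{u_f-u_{\tilde f}}_{L^1}\le C\norm{f-\tilde f}_\infty$ and, for smooth $g$ and $\psi$,
\begin{equation}\label{eq:trace}
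\langle g,u_{f+\eta\psi}-u_f\rangle=\eta\int\psi\,T_fg\,dx_2+O(\eta^2),
\end{equation}
where $T_fg(x_2)=g(f(x_2)+\pi,x_2)-g(f(x_2),x_2)$.

\begin{theorem}\label{th:lower}
Let $F$ be the admissible convolution operator that multiplies $e^{i(\ell x_1+mx_2)}$ by $e^{-\ell^2-|m|}$, and let $0<\nu\le1/2$. For every reconstruction method there is a step function $u^\dagger$ satisfying~\eqref{eq:source} such that $\err(\delta,u^\dagger)\ne O(\delta^\kappa)$ for all $\kappa>2\nu/(2\nu+1)$.
\end{theorem}

\begin{proof}
Take $Z=\cos$. For functions of $x_2$, write $\norm a_{(\rho)}=\sum_me^{\rho|m|}|\hat a(m)|$. This is an algebra norm for $\rho\ge0$, and $\norm{ab}_{(-1)}\le\norm a_{(1)}\norm b_{(-1)}$.

Let $k_1<k_2<\dots$ be large integers with $\sum1/k_j<1$. We identify branches with sequences of signs $\varsigma_j$ and attach to them the functions $u_f$ with
\[
f=\sum_j\varsigma_j\eps_j\cos(k_jx_2),\qquad\eps_j=k_j^{-3}e^{-2\nu k_j}.
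\]
The functions $f$, $f'$, $f''$ have $(2\nu)$-norm less than one. Hence $\xi_f=\operatorname{Re}(e^{ix_1}a(x_2))$ with $\norm a_{(2\nu)}<\infty$, and so $\xi_f\in\range(F^*F)^\nu$.

Consider a node at which the $j$-th sign is chosen. Let $p$ be the sum of the first $j-1$ terms of $f$, let $\phi=\eps_j\cos(k_jx_2)$, and let $h=u_{p+\phi}-u_{p-\phi}$. The Fourier expansion in $x_1$ reads
\[
h=-\sum_{\ell\text{ odd}}\frac{2}{\pi\ell}e^{i\ell x_1}e^{-i\ell p}\sin(\ell\phi).
\]
The Fourier coefficients of $\sin(\ell\phi)$ are bounded by $|\ell|\eps_j$ and supported on the non-zero multiples of $k_j$. Thus
\[
\norm{Fh}\le C\eps_je^{-k_j}\sum_\ell e^{-\ell^2+|\ell|\norm p_{(1)}}=C_j\eps_je^{-k_j},
\]
where $C_j$ depends only on $k_1,\dots,k_{j-1}$. On the other hand, $g=\cos(x_1-p)\cos(k_jx_2)$ satisfies $\norm g_{C^1}\le Ck_j$ and
\[
|\langle g,h\rangle|=4\int\sin(\phi)\cos(k_jx_2)\,dx_2\ge2\pi\eps_j.
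\]
Choose the $k_j$ recursively such that $k_j\ge C_j$ and $\sum_{i>j}\eps_i\le\eps_je^{-k_j}$. Then Lemma~\ref{le:tree} applies with $\delta_j=Ck_j\eps_je^{-k_j}$ and $\gamma_j=c\eps_j/k_j$ at all nodes of level $j$. As $\log\gamma_j/\log\delta_j\to2\nu/(2\nu+1)$, the assertion follows.
\end{proof}

The two remaining examples use diagonal operators
\begin{equation}\label{eq:diag}
Fu=\sum_{l\ge1}\sigma_l\langle e_l,u\rangle e_l,
\qquad0<\sigma_l<\frac{2^{-l}}{1+\norm{e_l}_{C^l}},
\end{equation}
with smooth orthonormal $e_l$. Such an operator has norm at most one, and it is admissible if the span of the $e_l$ is dense in $C^1$. We build it inductively and denote by $W$ the span of the vectors chosen so far. To \emph{append} a smooth function $g\notin W$ means to take its normalised component orthogonal to $W$ as the next vector. The new eigenvalue must satisfy~\eqref{eq:diag} and any upper bounds imposed in earlier steps.

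The first example shows that the higher order rates of~\cite{Gra} have no counterpart for step functions.

\begin{theorem}\label{th:sat}
There is an admissible operator $F$ with the following property. For every reconstruction method there is a step function $u^\dagger$ satisfying~\eqref{eq:source} for all $\nu>0$ such that $\err(\delta,u^\dagger)\ne O(\delta^\kappa)$ for all $\kappa>1/2$.
\end{theorem}

\begin{proof}
Take $Z=\cos$, and consider smooth vector fields $Y$ supported in the band $\{1<x_1<2\}$. If $\norm f_\infty\le1/4$, then $|z_f|\le3/4$ in this band. Hence $\xi_f+\dive Y\in\partial\cR(u_f)$ whenever also $\norm Y_\infty\le1/4$.

Number the nodes so that $j$ has the children $2j$ and $2j+1$. We attach to each node a pair $(f_j,Y_j)$ and the subgradient $\zeta_j=\xi_{f_j}+\dive Y_j$. We start with $(f_1,Y_1)=(0,0)$ and append $\zeta_1$.

At step $j$ we have $\zeta_j\in W$. Choose a smooth $\psi\ne0$ orthogonal to $T_{f_j}W$ and a field $Y$ with $\dive Y\notin W$. For small $t$, $\eta>0$, put
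\[
(f_{2j},Y_{2j})=(f_j,Y_j),\qquad(f_{2j+1},Y_{2j+1})=(f_j+\eta\psi,Y_j+tY),
\]
and append $\zeta_{2j+1}$. For fixed $t$, the new vector is $e=\bar e+O(\eta)$ in every $C^k$, where $\bar e$ is the normalised component of $\dive Y$ orthogonal to $W$. Since $\bar e$ does not depend on $t$, we can fix the new eigenvalue first, then $t$, and then $\eta$. In this way we achieve
\begin{equation}\label{eq:small}
\norm{\eta\psi}_{C^j}+\norm{tY}_{C^j}+\norm{F^{-j}(\zeta_{2j+1}-\zeta_j)}\le2^{-j-2}.
\end{equation}

Let $h=u_{f_{2j+1}}-u_{f_j}$. By~\eqref{eq:trace}, $\langle g,h\rangle=O(\eta^2)$ for all $g$ in the old space $W$, and clearly $\langle\dive Y,h\rangle=0$. As $\norm h_{L^1}=O(\eta)$, it follows that also $\langle e,h\rangle=O(\eta^2)$. Testing with $\psi(x_2)\cos(x_1-f_j)$, on the other hand, shows that $\norm h_\flat\ge c\eta$ for small $\eta$.

We require that all later eigenvalues are at most $\eta^2$, and that all later changes of $f$ add up to at most $\eta^4$ in the supremum norm. The step ends by appending the $j$-th element of the real trigonometric basis, unless it already lies in $W$.

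The resulting operator is admissible. By~\eqref{eq:small}, the pairs along a branch converge smoothly to some $(f,Y)$, and $\xi_f+\dive Y$ is a subgradient at $u_f$ that lies in the range of every power of $F$. We attach $u_f$ to this branch. Then Lemma~\ref{le:tree} applies with $\delta_j=C_j\eta^2$ and $\gamma_j=c_j\eta$, where the constants depend neither on $\eta$ nor on later steps. It remains to take $\eta$ in step $j$ so small that $\delta_j\le1/j$ and $\gamma_j\ge\delta_j^{1/2+1/j}$.
\end{proof}

The second example shows that the flat norm in Theorem~\ref{th:convex} cannot be replaced by the $L^1$ norm. The loss comes from an edge that splits into two.

\begin{theorem}\label{th:quarter}
There exist an admissible operator $F$, a step function $u^\dagger$ satisfying~\eqref{eq:source} for all $\nu>0$, and $c>0$ such that, for $\alpha=c\delta$ and every $\kappa>1/4$,
\[
\sup\bigl\{\norm{u_\alpha^\delta-u^\dagger}_{L^1}:\norm{v^\delta-Fu^\dagger}\le\delta\bigr\}\ne O(\delta^\kappa).
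\]
\end{theorem}

\begin{proof}
Take a profile with $Z=1$ near $0$ and $Z=-1$ near $\pi$. Let $u^\dagger=u_0$ be the straight stripe and write $T=T_0$. We first append $\xi_0$, which is thus an eigenfunction of $F$, and we put $B=\norm{F^{-1}\xi_0}+2$. Note that $\xi_0$ vanishes near the edges. Throughout the construction we maintain
\begin{equation}\label{eq:ker}
W\cap\ker T=\R\xi_0.
\end{equation}

Consider step $j$. Since $T\partial_1\xi_0=0$, condition~\eqref{eq:ker} provides a smooth $\psi$ with
\begin{equation}\label{eq:psi}
\int\Bigl(\psi\,Tg+\frac12T\partial_1g\Bigr)dx_2=0\qquad\text{for all } g\in W.
\end{equation}
The solutions form an affine space of finite codimension, so we may assume that $\psi''\notin TW$. For small $s>0$, put
\[
u^s=\tfrac12\bigl(u_{s^2\psi+s}+u_{s^2\psi-s}\bigr),\qquad\xi^s=\xi_{s^2\psi}.
\]
Because $Z$ is constant near $0$ and $\pi$, the function $\xi^s$ is a subgradient at both stripes and hence at $u^s$. Moreover, $u^s=1/2$ on a set of measure $8\pi s$, which gives $\norm{u^s-u^\dagger}_{L^1}\ge s$. For smooth $g$, Taylor expansion yields
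\begin{equation}\label{eq:even}
\langle g,u^s-u^\dagger\rangle=s^2\int\Bigl(\psi\,Tg+\frac12T\partial_1g\Bigr)dx_2+O(s^4).
\end{equation}

As $s\to0$, the quotient $(\xi^s-\xi_0)/s^2$ converges in $C^\infty$ to a function $\zeta$ with $T\zeta=-2\psi''\notin TW$. Thus appending $\xi^s$ preserves~\eqref{eq:ker} for small $s$, and the new vector stays bounded in every $C^k$. We may therefore give it the eigenvalue $(1+\norm\zeta_{L^2})s^2$. Then $\omega^s=F^{-1}\xi^s$ satisfies $\norm{\omega^s}\le B$ for small $s$. If all later eigenvalues are at most $s^4$, it follows from~\eqref{eq:psi} and~\eqref{eq:even} that
\[
\norm{F(u^s-u^\dagger)}\le C_js^4=:\alpha_j.
\]

By the optimality condition, $u^s$ solves~\eqref{eq:func} for the parameter $\alpha_j$ and the data $Fu^s+\alpha_j\omega^s$. Their distance from $Fu^\dagger$ is at most $\delta_j=(1+B)\alpha_j$. We take $s$ so small that $\delta_j\le1/j$ and $s\ge\delta_j^{1/4+1/j}$.

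To obtain admissibility, fix a dense sequence in $C^1$ in which every term occurs infinitely often. At the end of step $j$, append a smooth $g$ within distance $1/j$ of its $j$-th term and with $Tg\notin TW$. This preserves~\eqref{eq:ker}. The assertion follows with $c=1/(1+B)$.
\end{proof}

\section{Examples}

We verify the assumptions for three severely ill-posed problems.

\subsection{Gaussian deblurring}

Let $\Omega$ be a Lipschitz domain, $O\subset\R^d$ a non-empty open set, and $k$ a Gaussian kernel. Put $V=L^2(O)$ and $Fu=(k*u)|_O$. The range of $F^*$ consists of smooth functions. A functional on $C^1(\bar\Omega)$ that annihilates it defines a compactly supported distribution whose convolution with $k$ vanishes on $O$. By analyticity the convolution vanishes everywhere, and the Fourier transform shows that the distribution is zero. Hence $F$ is admissible. For step functions, the source condition of~\cite{BO} alone thus gives
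\[
\norm{u_\alpha^\delta-u^\dagger}_\flat\lesssim\delta^{1/2}
\quad\text{and}\quad
\norm{u_\alpha^\delta-u^\dagger}_{L^1}\lesssim\delta^{1/4}
\qquad\text{for}\quad\alpha\sim\delta.
\]

\subsection{The backward heat equation}

Let $F=e^{t\Delta}$ with $t>0$, either on the torus or on a smooth domain with Dirichlet or Neumann conditions. The range of $F^*=F$ lies in $C^\infty(\bar\Omega)$ and contains all eigenfunctions. The eigenfunction expansion of a test function converges in $C^\infty(\bar\Omega)$. Hence $F$ is admissible and Theorem~\ref{th:rates} applies.

\subsection{Harmonic continuation}

On $\T^d$, let $\widehat{Fu}(k)=e^{-t|k|}\hat u(k)$ with $t>0$. This operator is admissible, and the union of the spaces $\range(F^*F)^\nu$ over $\nu>0$ is the space of real analytic functions. Here the source condition has a geometric meaning: a step function satisfies~\eqref{eq:source} for some $\nu>0$, if and only if its edges are real analytic.

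Indeed, under~\eqref{eq:source} the edges have mean curvature $\xi^\dagger$ and are analytic by elliptic regularity. Conversely, an analytic function on a closed analytic submanifold of a Euclidean space has a global analytic extension~\cite{Car}. Embedding $\T^d$ in $\R^{2d}$, we can thus extend the normal $n$ of an analytic $\Gamma$ to an analytic field $w$ on $\T^d$. Then $z=2w/(1+|w|^2)$ satisfies $|z|\le1$ and $z=n$ on $\Gamma$, so $\dive z$ is an analytic subgradient at $u^\dagger$.

With the discrepancy principle, total variation regularisation therefore recovers every step function with analytic edges at a H\"older rate in $L^1$. In contrast, the functions $\ell^{-1}\cos(\ell x_1)$ show that this problem is at best logarithmically stable on balls of $BV$.

\section{Conclusion}

At a step function, the total variation is $2$-convex in the flat norm up to finitely many measurements, however degenerate its smooth subgradient may be. For infinitely smoothing operators, this determines the best H\"older exponent that a fractional source condition can guarantee in that norm. It is the classical one for $\nu\le1/2$ and remains equal to $1/2$ afterwards. The total variation thus differs from the $\ell^1$ penalty, for which sparsity makes the order of the source condition irrelevant. It also differs from the quadratic penalty, for which the rates improve up to $\nu=1$.

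Several questions are left open. The constants come from compactness arguments and are not explicit, and we have not decided whether $\mu=\nu$ can be attained for $\nu<1/2$. Edges that meet $\partial\Omega$ are not covered. The $L^1$ exponent has been shown to be sharp only for $\nu\ge1/2$ and an a priori parameter choice. Finally, the operators in Theorems~\ref{th:sat} and~\ref{th:quarter} are constructed for the purpose, and a particular operator such as the Gaussian blur may allow better rates.

\end{document}
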